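# A short proof of the ergodicity of the adaptive evolutionary Monte Carlo algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive evolutionary Monte Carlo (AEMC) algorithm of Ren, Ding and Liang alternates population-based Metropolis–Hastings moves with proposals learned from a classification tree. We give a short, self-contained proof of its ergodicity theorem. The sample space is compact, the objective function is bounded below, the proposal weight satisfies $0<r<1$, the two modes alternate on a schedule fixed in advance, and the probability of refitting the tree tends to zero. The proof splits the joint law of the proposal and the population into a part that is already at the target and a remainder, and follows the mass of the remainder one step at a time. It uses no coupling, no drift condition and no convergence theorem for Markov chains. It also gives an explicit total variation bound.

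**Keywords** Adaptive MCMC · Evolutionary Monte Carlo · Ergodicity · Doeblin condition

## 1 Introduction

Engineering design problems such as sensor placement often take the form $\min_{x\in\mathcal X}H(x)$, where $H$ is available only through a computer program. One can search for good designs by sampling from Boltzmann distributions, which favor small values of $H$. Ren et al. (2008) proposed to speed up this search by learning where the good designs lie. Their AEMC algorithm runs evolutionary Monte Carlo (EMC), occasionally fits a classification and regression tree (CART) to the output, and proposes new samples from the regions that the tree selects.

Because the proposals depend on earlier samples, the populations do not form a Markov chain, and convergence needs a proof. Theorem 1 of Ren et al. (2008) states that AEMC is ergodic if $\mathcal X$ is compact, the proposal weight $r$ lies in $(0,1)$, and the refitting probability $P_k$ tends to zero. Their proof takes the target density to be bounded away from zero and infinity. It checks minorization, drift and diminishing adaptation conditions for the tree-based kernel, and then invokes a general theorem of Roberts and Rosenthal (2007).

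We prove the theorem directly, by showing that the distance to the target after $s$ data-mining iterations is at most a number $e_s$ with

$$e_s\le(1-\varepsilon)e_{s-1}+P_{k_s}.$$

Here $\varepsilon>0$ is a constant and $k_s$ is the time of the $s$-th data-mining iteration. Of the two bounds on the target density we need only the upper one, that is, $H$ bounded below. We allow any schedule fixed in advance with infinitely many data-mining iterations, which includes the periodic schedule specified by Ren et al.

Section 2 reviews two groups of earlier arguments. Section 3 explains the idea, describes the algorithm and states the theorem. Section 4 gives two examples, and Sect. 5 concludes. The complete proof is in the Appendix.

## 2 Related work

### 2.1 *Coupling-based* arguments

The shortest earlier route to the theorem that we know goes through Theorem 1 of Roberts and Rosenthal (2007), which makes the drift condition unnecessary. One first deduces from a minorization that the chains with a frozen proposal converge at a uniform rate. One then couples the adaptive process with a frozen chain over a window of $N$ steps and bounds the probability that they separate. Finally one sends the time, and then $N$, to infinity. For AEMC, the EMC iterations must also be absorbed into the kernels. The same framework underlies the recent criteria of Chotard (2026), and it covers adaptation at times chosen by coin tosses (see also Chimisov et al. 2018, Sect. 3.4).

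Our proof keeps the minorization and replaces all the later stages with a one-step calculation. Laitinen and Vihola (2024) give an accessible martingale alternative to coupling, aimed at limit theorems for sample averages.

### 2.2 *Minorization-based* arguments

If a kernel preserves $f$ and dominates $\varepsilon f$, each step moves a fraction $\varepsilon$ of the remaining mass to $f$, where it stays. This is the classical argument going back to Doeblin (1938); see Forré (2026, Sect. 1.3) for a recent account. The required bound for independence samplers is also well known (Liu 1996; Mengersen and Tweedie 1996), and Appendix A repeats its proof.

The closest work to ours is Holden et al. (2009). They apply this reasoning to an adaptive independence sampler, keeping track of the event that the state has the target law *conditionally on the information used for adaptation*. We borrow that idea. Their sampler must not learn from the current state or from local moves, so their theorem does not cover AEMC, whose tree is trained on the EMC output. Giordani and Kohn (2010) also give a direct proof for adaptive independence samplers. They require successive proposals to approach each other almost surely at a polynomial rate, whereas a refitted tree may differ completely from the previous one.

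What we add is the observation that an arbitrary refit, made with probability $P_k$, costs at most $P_k$ in Doeblin's argument.

## 3 Adaptive evolutionary Monte Carlo

### 3.1 General idea of the proof

Let $\Gamma$ be the current list of promising regions and $\boldsymbol x$ the current population. Even if $\boldsymbol x$ has the target law $f$, an update that uses $\Gamma$ may spoil it, because $\Gamma$ and $\boldsymbol x$ are dependent. We therefore write their joint law as

$$\nu\otimes f+\rho,$$

where $\nu$ and $\rho$ are nonnegative measures. In the first part, the population has law $f$ and is independent of the regions, so every update of the population leaves this part alone. Only the mass of $\rho$ matters. An EMC iteration preserves it, a possible refit adds at most $P_k$ to it, and a sweep of tree-based proposals multiplies it by $1-\varepsilon$.

### 3.2 Evolutionary Monte Carlo

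The compact space $\mathcal X$ is either a finite subset of $\mathbf Z^d$ with counting measure, or a subset of $\mathbf R^d$ of positive volume with Lebesgue measure. It lies in a box $\prod_{j=1}^d L_j$, where $L_j=[l_j,u_j]$. For $I\subseteq L_j$, let $|I|$ be the number of integers in $I$ in the first case and its length in the second.

The function $H:\mathcal X\to\mathbf R$ is measurable and bounded below, which is automatic when $\mathcal X$ is finite. Given temperatures $t_1,\dots,t_n>0$, the target for the population $\boldsymbol x=(x_1,\dots,x_n)$ is

$$f(\boldsymbol x)=\prod_{i=1}^n f_i(x_i),\qquad f_i(x)=\frac{\exp\{-H(x)/t_i\}}{Z(t_i)},\tag{1}$$

where $Z(t_i)$ normalizes $f_i$. Thus $0<f_i\le C$ on $\mathcal X$ for all $i$ and some finite $C$. We use the same letter for a density and its measure.

An EMC iteration applies mutation or crossover, followed by exchanges (Liang and Wong 2000, 2001). We need only that it is a fixed Markov kernel $E$ with $fE=f$. This holds by construction. For a proposal $T$, the Metropolis–Hastings rule makes the accepted flow $\min\{f(\boldsymbol x)T(\boldsymbol y|\boldsymbol x),\,f(\boldsymbol y)T(\boldsymbol x|\boldsymbol y)\}$ symmetric, so it preserves $f$ (see Tierney 1998 for proposals without densities). Fixed mixtures and compositions of such updates then preserve $f$ too.

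### 3.3 The AEMC algorithm

A promising region is a box $\prod_j I_j$ with $I_j\subseteq L_j$. Its proposal density is

$$\prod_{j=1}^d\left(r\,\frac{\mathbf 1(y_j\in I_j)}{|I_j|}+(1-r)\,\frac{\mathbf 1(y_j\in L_j\setminus I_j)}{|L_j\setminus I_j|}\right).\tag{2}$$

If a denominator vanishes, we take the corresponding factor to be uniform on $L_j$. For a finite list $\gamma$ of regions, let $q_\gamma$ be the average of their densities (2), or the uniform density on $\prod_jL_j$ if the list is empty.

The algorithm starts from any population and any list $\Gamma$. The iterations $k_1<k_2<\cdots$ are data-mining iterations, and all others are EMC iterations. Ren et al. make one data-mining iteration after every $M$ EMC iterations, so that $k_s=s(M+1)$. A data-mining iteration at time $k$ has two steps.

1. *Refit.* Toss a coin, independent of the past, with success probability $P_k$. On success, replace $\Gamma$ by the regions that CART computes from past samples. Otherwise keep $\Gamma$.
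2. *Sweep.* Independently for $i=1,\dots,n$, draw $y$ from $q_\Gamma$ and replace $x_i$ by $y$ with probability
$$\min\left\{1,\frac{f_i(y)\,q_\Gamma(x_i)}{f_i(x_i)\,q_\Gamma(y)}\right\}.$$
Proposals outside $\mathcal X$ are rejected.

We use no property of CART, so any measurable rule for choosing regions from the past is allowed. Write $\boldsymbol x^{(k)}$ for the population after iteration $k$, and put

$$c=\frac{\min(r,1-r)^d}{\prod_j|L_j|},\qquad \varepsilon=(c/C)^n.\tag{3}$$

For $0<r<1$ we have $0<\varepsilon<1$, since $C\ge1/\prod_j|L_j|$.

**Theorem 1** *Let $\mathcal X$ be compact and $H$ bounded below, as in Sect. 3.2, and let the infinite sequence $k_1<k_2<\cdots$ be fixed in advance. If $0<r<1$ and $P_k\to0$, then AEMC is ergodic: from any starting point, the law of $\boldsymbol x^{(k)}$ converges to $f$ in total variation. Moreover, for $k_s\le k<k_{s+1}$,*

$$\sup_B\big|\mathbf P(\boldsymbol x^{(k)}\in B)-f(B)\big|\le(1-\varepsilon)^s+\sum_{j=1}^s(1-\varepsilon)^{s-j}P_{k_j}.\tag{4}$$

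The proof is in Appendices A and B. Convergence also holds for a random schedule with infinitely many data-mining iterations, drawn independently of all other randomness: condition on the schedule and use bounded convergence.

## 4 Examples

### 4.1 The recommended tuning

Ren et al. take $k_s=s(M+1)$ and $P_k=k^{-\delta}$ with $\delta>0$. Splitting the sum in (4) at $j=s/2$ bounds the right-hand side by

$$(1-\varepsilon)^s+\varepsilon^{-1}(1-\varepsilon)^{s/2}+\varepsilon^{-1}(s/2)^{-\delta},\qquad s=\lfloor k/(M+1)\rfloor.$$

The total variation error is therefore $O(k^{-\delta})$. The constant $\varepsilon$ is usually tiny, and the bound says nothing about whether the tree improves on plain EMC.

### 4.2 Switching that depends on the population

Some restriction on the schedule is necessary, as in the counterexamples of Roberts and Rosenthal (2007). Take $\mathcal X=\{0,1\}$, $H\equiv0$, $n=1$ and $r=1/2$, and let the EMC iteration be the mutation that flips the bit. Every $q_\gamma$ is uniform, so a sweep redraws the bit uniformly.

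Suppose we use EMC in state 0 and data mining in state 1. Then $p_k=\mathbf P(x^{(k)}=0)$ satisfies $p_{k+1}=(1-p_k)/2$. Hence $p_k\to1/3$, although $f(0)=1/2$.

## 5 Conclusions

Under the assumptions of Theorem 1, AEMC is ergodic for three reasons: every update of the population preserves the target, every sweep dominates a fixed multiple of the target, and refits become rare. Doeblin's argument, applied to the joint law of the regions and the population, combines these facts in one scalar recursion. The proof relies on the proposal staying exactly unchanged between refits, so it does not replace the general theory for samplers that adapt a little at every step.

## Appendix

Appendix A establishes two properties of the sweep, and Appendix B derives Theorem 1 from them.

## Appendix A: The data-mining kernel

Let $K_\gamma$ be the kernel of a sweep with list $\gamma$. We show that, for all $\gamma$ and $\boldsymbol x$,

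$$fK_\gamma=f\qquad\text{and}\qquad K_\gamma(\boldsymbol x,\cdot)\ge\varepsilon f.\tag{5}$$

The $j$-th factor in (2) is at least $\min(r,1-r)/|L_j|$, so $q_\gamma\ge c$ on $\mathcal X$. The density of an accepted move of sample $i$ from $x$ to $y$ is therefore

$$g_i(x,y)=f_i(y)\min\left\{\frac{q_\gamma(y)}{f_i(y)},\frac{q_\gamma(x)}{f_i(x)}\right\}\ge\frac cC\,f_i(y).$$

Since $f_i(x)g_i(x,y)$ is symmetric in $x$ and $y$, the update of sample $i$ preserves $f_i$. The $n$ updates are independent, so $fK_\gamma=f$. Counting only the outcomes in which all $n$ proposals are accepted gives

$$K_\gamma(\boldsymbol x,B)\ge\int_B\prod_{i=1}^n g_i(x_i,y_i)\,d\boldsymbol y\ge\varepsilon f(B).$$

## Appendix B: Proof of ergodicity of AEMC

*Proof of Theorem 1* Let $\mu$ be the current joint law of $(\Gamma,\boldsymbol x)$. We maintain a decomposition

$$\mu=\nu\otimes f+\rho\tag{6}$$

with $\nu$ and $\rho$ nonnegative measures. Let $e\in[0,1]$ be the mass of $\rho$, so that $\nu$ has mass $1-e$. Initially take $\nu=0$ and $e=1$. The algorithm has three kinds of step.

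1. *EMC iteration.* The kernel $E$ is applied to the second coordinate. This fixes $\nu\otimes f$ and preserves the mass of $\rho$, so $e$ is unchanged.

2. *Refit.* The coin is independent of the past, so the new law is $(1-P_k)\mu+P_k\mu'$ for some probability measure $\mu'$. This equals
$$(1-P_k)\,\nu\otimes f+\big[(1-P_k)\rho+P_k\mu'\big],$$
and the bracket has mass at most $e+P_k$.

3. *Sweep.* The kernel $K$ that keeps $\gamma$ and moves $\boldsymbol x$ by $K_\gamma$ is applied to $\mu$. Let $\bar\rho$ be the first marginal of $\rho$. By (5), $(\nu\otimes f)K=\nu\otimes f$ and $\rho K\ge\varepsilon\bar\rho\otimes f$. The new law is
$$(\nu+\varepsilon\bar\rho)\otimes f+\big[\rho K-\varepsilon\bar\rho\otimes f\big],$$
and the bracket is a nonnegative measure of mass $(1-\varepsilon)e$.

Hence the value $e_s$ of $e$ after the $s$-th data-mining iteration, which persists until the next one, satisfies

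$$e_0=1,\qquad e_s\le(1-\varepsilon)e_{s-1}+P_{k_s}.\tag{7}$$

(This inequality also holds if the sweep is performed before the refit.) Since $P_{k_s}\to0$, we get $\limsup e_s\le(1-\varepsilon)\limsup e_s$, and so $e_s\to0$.

Finally, for $k_s\le k<k_{s+1}$ and any measurable $B$, (6) gives

$$\mathbf P(\boldsymbol x^{(k)}\in B)-f(B)=\rho\{(\gamma,\boldsymbol x):\boldsymbol x\in B\}-e_sf(B)\in[-e_s,e_s].$$

This proves convergence in total variation, and iterating (7) gives (4). □
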